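\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clos}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\rang}{range}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Joint-Range Hull Description\\ for Nonconvex QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Pokutta derive cutting planes for nonconvex quadratically constrained
quadratic programs (QCQPs) from a planar set: the joint range of two quadratic
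functions, intersected with a simplicial cone. For a nonconvex joint range,
they describe the closed convex hull of this set in four theorems, according to
the position of the cone relative to a parabola. We obtain all four from one
argument, which writes a point as a convex combination of at most three points
on or outside the parabola and then slides these points onto the parabola. We
also give short proofs of the underlying classification of joint ranges and of
the semidefinite description in the convex case. The resulting derivation is
self-contained and uses only linear algebra, elementary convexity, and the
intermediate value theorem.
\end{abstract}

\noindent\textbf{MSC (2020):} Primary 90C20; Secondary 90C26, 52A10

\section{Introduction}\label{sec:intro}

A quadratically constrained quadratic program (QCQP) is a problem of the form
\[
  \min_{x\in\bR^n}\ \bigl\{x^\top Q_0x+q_0^\top x \;:\;
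  x^\top Q_kx+q_k^\top x\le b_k,\ k=1,\dots,m\bigr\}.
\]
Solvers usually replace $xx^\top$ by a variable $X$ in the space $\bS^n$ of
symmetric matrices and tighten the resulting linear relaxation with cutting
planes. Xu and Pokutta~\cite{XP} generate sparse cuts from any two valid
\emph{base inequalities}
\[
  \phi_i+\langle\Theta_i,X\rangle+\theta_i^\top x\ge0,\qquad i=1,2,
\]
where $\Theta_i\in\bS^n$ and $\theta_i\in\bR^n$. Define
\begin{align*}
  \cA(X,x)&\doteq\bigl(\langle\Theta_i,X\rangle+\theta_i^\top x\bigr)_{i=1,2},
  & F(x)&\doteq\cA(xx^\top,x),\\
  K&\doteq\{y\in\bR^2:\phi_i+y_i\ge0,\ i=1,2\},
  & S&\doteq F(\bR^n).
\end{align*}
The set $S$ is the \emph{joint range}, and $\clos(\conv(S\cap K))$ is the
\emph{joint-range hull}. Since $F$ maps feasible points into $S\cap K$, every
inequality valid for the hull gives a valid inequality for the QCQP through the
substitution $y=\cA(X,x)$.

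The main result of~\cite{XP} is a closed form for this hull when $S$ is
nonconvex. Its proof has two parts. The first starts from the convexity
criterion of Flores-Baz\'an and Opazo~\cite{FO} and shows that a nonconvex $S$
is a parabola, the closed exterior of a parabola, or a plane with part of a line
removed~\cite[Thm.~13]{XP}. The second computes the hull in four configurations
of the cone and the parabola~\cite[Thms.~3--6]{XP}. It traces the boundary of
the hull piece by piece, and it handles unbounded pieces by parametrizing
branches of the parabola and passing to limit directions.

Both parts have close relatives in earlier work. The closed convex hull of a
polyhedron with an open convex set removed is a
polyhedron~\cite{HJ,SS}, and intersection cuts~\cite{Balas,Tuy} are valid for
it. Their strength depends on the recession cone of the removed set~\cite{DW}.
Towle and Luedtke~\cite{TL} study cones whose apex lies outside that set, and
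their proofs use distant points on rays that leave it, as ours does.
Tawarmalani and Richard~\cite[Thm.~1]{TR} show that, over a convex set, the
convex hull of an equation is the intersection of the convex hulls of the two
corresponding inequalities; see~\cite{SD} for quadratic equations over
polytopes. For the first part, Nguyen, Chu, and Sheu~\cite{NCSsep,NCSrange},
building on~\cite{NS}, rederive the criterion of~\cite{FO} by asking when one
quadric separates another. We borrow ideas from these papers, but our proofs
invoke none of their results.

Our contribution is a simpler proof of the hull description of~\cite{XP}.
First, we replace the analysis of configurations by a single lemma about
polyhedra with no vertex inside the parabola (Lemma~\ref{lem:slide}). Either the
cone is such a polyhedron, or it becomes one after one intersection cut. The
lemma serves the parabola and its exterior at once, and it does not distinguish
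bounded from unbounded arcs. Second, we prove the classification of joint
ranges from scratch. Here we follow the route of~\cite{NCSsep,NCSrange}, but one
inequality, \eqref{eq:growth}, replaces their entry-by-entry comparison of two
quadratic functions. For completeness, we also derive the semidefinite
description for convex $S$ by a standard averaging argument.

Section~\ref{sec:cuts} fixes coordinates and recalls the intersection cut.
Section~\ref{sec:hull} proves the hull description, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:range} proves the
classification and does not depend on the other sections.

\section{Parabolic Bowls and Intersection Cuts}\label{sec:cuts}

For $\Delta<0$, define the convex function $q$ and the \emph{parabolic bowl} $C$
by
\[
  q(y)\doteq y_1-y_2^2/\Delta,\qquad C\doteq\{y\in\bR^2:q(y)\le0\}.
\]
We call the multiples of $e_1=(1,0)$ \emph{horizontal}. On a horizontal line,
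$q$ equals $y_1$ plus a constant. On every other line, $q$ is a strictly convex
quadratic.

Suppose that $S$ is nonconvex. Theorem~\ref{thm:class} in the appendix gives an
explicit affine change of coordinates in the plane after which one of the
following holds:
\begin{itemize}
  \item $S$ contains the complement of a line (\emph{punctured case});
  \item $S=\{y:q(y)\ge0\}$ for some $\Delta<0$ (\emph{solid case});
  \item $S=\{y:q(y)=0\}=\bd(C)$ for some $\Delta<0$ (\emph{boundary case}).
\end{itemize}
Closed convex hulls commute with affine bijections, so we work in these
\emph{canonical coordinates} and keep the letters $S$ and $K$. The cone takes
the form
\[
  K=y'+R,\qquad R\doteq\bR_+r_1+\bR_+r_2,
\]
with apex $y'$ and linearly independent directions $r_1,r_2$.

In the solid and boundary cases, we attach to $K$ a set $V$ of one or two points
and a set $H$. If $q(y')\ge0$, we simply put
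\[
  V\doteq\{y'\},\qquad H\doteq\bR^2.
\]
Now let $q(y')<0$. If $r_i$ is a positive multiple of $-e_1$, then the ray
$y'+\bR_+r_i$ stays in $\inter(C)$, and we call it a \emph{recession ray}.
Otherwise the ray meets $\bd(C)$ in exactly one point $v_i$, and we scale $r_i$
so that $v_i=y'+r_i$. Let $I\subseteq\{1,2\}$ index the rays of the second kind;
by linear independence, $I\neq\varnothing$. Put
\begin{equation}\label{eq:cut}
  V\doteq\{v_i:i\in I\},\qquad
  H\doteq\Bigl\{y'+\eta_1r_1+\eta_2r_2:\ \eta\in\bR^2,\
  \sum_{i\in I}\eta_i\ge1\Bigr\}.
\end{equation}
This half-plane is the intersection cut of~\cite{Balas,Tuy}, and it excludes
$y'$. Its boundary line $L$ passes through $v_1$ and $v_2$ if $|I|=2$. If
$|I|=1$, then $L$ is the horizontal line through the only point of $V$.

The first two statements below are standard properties of intersection cuts.
The third only serves to remove a redundant constraint from the final formula.

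\begin{lemma}\label{lem:cut}
  The sets $V$ and $H$ have the following properties.
  \begin{enumerate}[label=\textup{(\alph*)}]
    \item $K\cap H=\conv(V)+R$, and $q\ge0$ on $V$.
    \item $q<0$ on $K\setminus H$.
    \item If $q(y')<0$, then $C\cap H\subseteq K$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  There is nothing to prove if $q(y')\ge0$, so let $q(y')<0$. Take
  $y=y'+\eta_1r_1+\eta_2r_2\in K$ and put $\sigma\doteq\sum_{i\in I}\eta_i$.

  (a) If $\sigma\ge1$, then $y\in\sum_{i\in I}(\eta_i/\sigma)v_i+R$. The reverse
  inclusion is clear from~\eqref{eq:cut}, and $q=0$ on $V$.

  (b) Let $\sigma<1$. Since $q$ decreases in the direction $-e_1$ and is convex,
  \[
    q(y)\le q\Bigl((1-\sigma)y'+\sum_{i\in I}\eta_iv_i\Bigr)
    \le(1-\sigma)\,q(y')<0.
  \]

  (c) The set $C\cap L$ is the chord $[v_1,v_2]$ if $|I|=2$, and the ray
  $v_i-\bR_+e_1$ if $I=\{i\}$. In both cases it lies in $K$. For $z\in C\cap H$,
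  the segment $[y',z]\subseteq C$ meets $L$, so it contains a point of $K$ other
  than the apex $y'$. Hence $z\in K$.
\end{proof}

\section{Joint-Range Hulls}\label{sec:hull}

\subsection{Closed Form for the Nonconvex Joint Range}

The next lemma is the main step; see Figure~\ref{fig:slide}. The second
paragraph of its proof is a direct argument for a special case
of~\cite[Thm.~1]{TR}.

\begin{lemma}\label{lem:slide}
  Let $P=\conv(V)+R$, where $V\subseteq\bR^2$ is any finite set on which
  $q\ge0$. Then
  \[
    P\cap C\subseteq\clos(\conv(P\cap\bd(C))).
  \]
\end{lemma}
\begin{proof}
  It suffices to consider $z\in P$ with $q(z)<0$. Write $z=v+r$ with
  $v\in\conv(V)$ and $r\in R$. The non-horizontal vectors are dense in $R$, the
  condition $q(z)<0$ is open, and the right-hand side is closed. We may
  therefore assume that $r$ is not horizontal. Then, for large $t>1$, the point
  $p\doteq v+tr\in P$ satisfies $q(p)>0$. Since $z\in[v,p]$, we can write $z$ as
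  a convex combination $\sum_j\lambda_jp_j$ of points $p_j\in V\cup\{p\}$.

  As $q(z)<0\le q(p_j)$, each segment $[z,p_j]\subseteq P$ contains a point
  $p_j'=z+t_j(p_j-z)$ of $\bd(C)$, with $t_j>0$. Now
  \[
    \sum_j\frac{\lambda_j}{t_j}\,(p_j'-z)=\sum_j\lambda_j(p_j-z)=0,
  \]
  so $z$ is a convex combination of the points $p_j'\in P\cap\bd(C)$.
\end{proof}

\begin{figure}[!htbp]
  \centering
  \begin{tikzpicture}[scale=1.5,font=\small]
    \fill[blue!10] (-1,1)--(-0.5,1.5)--(1.2,1.5)--(1.2,-1.5)
      --(-0.5,-1.5)--(-1,-1)--cycle;
    \draw[gray,thick] plot[variable=\t,domain=-1.5:1.5,samples=60]
      ({-(\t)*(\t)},{\t});
    \draw[blue!70!black,thick] (-0.5,1.5)--(-1,1)--(-1,-1)--(-0.5,-1.5);
    \draw[blue!70!black,dotted,thick] (-1,1)--(-2,0)--(-1,-1);
    \draw[dashed] (-1,0)--(0.75,0.35);
    \draw (-1,1)--(-0.037,0.193)--(-1,-1);
    \fill (-2,0) circle (1pt) node[left] {$y'$};
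    \fill (-1,1) circle (1pt) node[above] {$v_1$};
    \fill (-1,-1) circle (1pt) node[below] {$v_2$};
    \fill (-1,0) circle (1pt) node[left] {$v$};
    \fill (-0.5,0.1) circle (1pt) node[below] {$z$};
    \fill (-0.037,0.193) circle (1pt) node[above right] {$p'$};
    \fill (0.75,0.35) circle (1pt) node[right] {$p$};
    \node at (0.6,-1) {$P$};
    \node[gray] at (-2,0.9) {$C$};
  \end{tikzpicture}
  \caption{The proof of Lemma~\ref{lem:slide} for $P=K\cap H$ (shaded). When $p$
  slides toward $z$ and stops at $p'\in\bd(C)$, the point $z$ remains in the
  triangle spanned with $v_1$ and $v_2$.}
  \label{fig:slide}
\end{figure}

\begin{theorem}[Joint-range hull, \cite{XP}]\label{thm:hull}
  Assume that $S$ is nonconvex. In canonical coordinates,
  \[
    \clos(\conv(S\cap K))=
    \begin{cases}
      K             & \text{in the punctured case},\\
      K\cap H       & \text{in the solid case},\\
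      K\cap H\cap C & \text{in the boundary case},
    \end{cases}
  \]
  where $H=\bR^2$ if $q(y')\ge0$, and $H$ is the half-plane~\eqref{eq:cut} if
  $q(y')<0$. When $q(y')<0$, the last set equals $C\cap H$.
\end{theorem}
\begin{proof}
  In the punctured case, $S\cap K$ is dense in $K$. In the other two cases, put
  $P\doteq K\cap H$. By Lemma~\ref{lem:cut}(b), $S\cap K=S\cap P$. Thus the
  claimed hull contains $S\cap K$, and since it is closed and convex,
  ``$\subseteq$'' follows.

  By Lemma~\ref{lem:cut}(a), we may apply Lemma~\ref{lem:slide} to $P$. As
  $\bd(C)\subseteq S$, it gives
  \[
    P\cap C\subseteq\clos(\conv(S\cap K)).
  \]
  This is ``$\supseteq$'' in the boundary case. In the solid case, the remaining
  points $P\setminus C$ belong to $S\cap K$ themselves. The final statement is
  Lemma~\ref{lem:cut}(c).
\end{proof}

\begin{remark}[The four configurations]
  The statements of~\cite[Thms.~3--6]{XP} are recovered as follows. In each
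  item, the boundary case is listed before the solid case.
  \begin{itemize}
    \item \emph{Interior apex}, $q(y')<0$. The hulls are $C\cap H$ and
    $K\cap H$. The two alternatives of~\cite[Thm.~6]{XP} are $|I|=2$ and
    $|I|=1$.
    \item \emph{Non-interior apex}, $q(y')\ge0$. The hulls are $K\cap C$ and
    $K$.
    \item \emph{Containment}, $C\subseteq K$. Since $y'\notin\inter(K)$, we have
    $q(y')\ge0$, and the hulls are $C$ and $K$.
    \item \emph{Trivial case}, $q\ge0$ on $K$. The set $K\cap\bd(C)=K\cap C$ is
    a convex subset of a parabola, so it has at most one point. In the solid
    case, $S\cap K=K$.
  \end{itemize}
\end{remark}

\subsection{Semidefinite Description for the Convex Joint Range}

We return to the original coordinates. Let $J\subseteq\{1,\dots,n\}$ be such
that $\Theta_1$ and $\Theta_2$ vanish outside the block $J\times J$. The
following fact about Shor's relaxation is standard; compare~\cite{FK}.

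\begin{proposition}\label{prop:sdp}
  $\conv(S)=\{\cA(X,x):X\in\bS^n,\ x\in\bR^n,\ X_{J,J}\succeq x_Jx_J^\top\}$.
\end{proposition}
\begin{proof}
  By the Schur complement, the constraint is the linear matrix inequality
  $\left(\begin{smallmatrix}X_{J,J}&x_J\\x_J^\top&1\end{smallmatrix}\right)
  \succeq0$. So the right-hand side is convex, and it contains $S$. Conversely,
  write $X_{J,J}-x_Jx_J^\top=\frac1k\sum_{j=1}^kw_jw_j^\top$ and extend each
  $w_j$ by zeros to a vector in $\bR^n$. Then
  \[
    \cA(X,x)=\frac1{2k}\sum_{j=1}^k\bigl(F(x+w_j)+F(x-w_j)\bigr)\in\conv(S).
    \qedhere
  \]
\end{proof}

If $S$ is convex, the set in Proposition~\ref{prop:sdp} is $S$ itself, and the
joint-range hull is the closure of its intersection with $K$. In particular,
\cite[Cor.~1]{XP} holds even without taking closures.

\section{Conclusion and Future Work}\label{sec:conclusion}

The closed form of the joint-range hull rests on two facts. After at most one
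intersection cut, no vertex lies in the interior of the bowl, and the directions
that leave the bowl are dense in the recession cone $R$. Consequently, the sign
of $q$ at the apex is the only test needed to decide whether a secant
inequality appears.

For three base inequalities, the argument of Appendix~\ref{app:range} would lead
to the connected components of an intersection of two quadrics. We do not know
whether this gives a useful list of nonconvex shapes.

\appendix

\section{Classification of Joint Ranges}\label{app:range}

For a unit vector $d\in\bR^2$, let $d_\perp\doteq(-d_2,d_1)$ and
$D\doteq[\,d\ \ d_\perp\,]$, and put
\[
  Q\doteq d_1\Theta_1+d_2\Theta_2,\quad
  \alpha\doteq d_1\theta_1+d_2\theta_2,\quad
  \beta\doteq d_1\theta_2-d_2\theta_1,\quad
  \Delta\doteq\beta^\top Q^\dagger\beta,
\]
where $Q^\dagger$ is the pseudoinverse. Let $m_+$ and $m_-$ count the positive
and negative eigenvalues of $Q$. We call $d$ \emph{critical} if
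\begin{enumerate}[label=(N\arabic*),leftmargin=3em]
  \item $d_2\Theta_1=d_1\Theta_2$, that is,
  $D^\top F(x)=(x^\top Qx+\alpha^\top x,\ \beta^\top x)$;
  \item $\alpha,\beta\in\rang(Q)$;
  \item $m_-=1$, $\beta\neq0$, and $\Delta\le0$.
\end{enumerate}
Criticality may be checked in any affine coordinates on $\bR^n$, ignoring the
constant term of $F$. Indeed, (N1) says that $d_\perp^\top F$ is affine. Given
(N1), an invertible substitution $x\mapsto Mx+x_0$ turns $(Q,\alpha,\beta)$ into
$(M^\top QM,\,M^\top(\alpha+2Qx_0),\,M^\top\beta)$. This preserves (N2) and the
inertia. Given (N2), it also preserves $\Delta$, which equals $\beta^\top z$ for
every solution of $Qz=\beta$.

\subsection{Step 1: Disconnected Quadrics}

The following lemma is due to Nguyen, Chu, and
Sheu~\cite[Thm.~2.3 and Lem.~2.5]{NCSsep}. We give a shorter proof.

\begin{lemma}\label{lem:sheets}
  Let $f,g$ be polynomials of degree at most two on $\bR^n$. Assume that on
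  $Z\doteq\{x:g(x)=0\}$ the function $f$ takes both signs but has no zero. Then
  there are affine coordinates $(s,u,w)$, with $s$ a scalar and $u,w$ possibly
  empty blocks, in which
  \[
    g=\rho\,(1+\norm{u}^2-s^2),\qquad f=\lambda g+as+b^\top u+b_0,
  \]
  for constants satisfying $\rho\neq0$, $a\neq0$, and $\norm{b}\le|a|$.
\end{lemma}
\begin{proof}
  The set $Z$ is disconnected. Diagonalize the quadratic part of $g$ and
  complete the squares. If a linear term survives, then $Z$ is the graph of a
  polynomial. If neither a linear nor a constant term survives, then $Z$ is a
  cone containing the origin. Both sets are connected, so after scaling the
  coordinates we have $g=\rho\,(1+\norm{u}^2-\norm{s}^2)$ with $\rho\ne0$ and
  $s\in\bR^j$. Then $Z$ is homeomorphic to the product of $\bR^{n-j}$ and the
  unit sphere of $\bR^j$, which forces $j=1$.

  Choose $\lambda$ so that $f-\lambda g$ has no $s^2$ term, and write
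  $f-\lambda g=a(u,w)\,s+h(u,w)$ with $a$ affine and $\deg h\le2$. On each of
  the two sheets $s=\pm\sqrt{1+\norm{u}^2}$ of $Z$, the sign of $f$ is constant,
  and the two signs differ. Multiplying the two values of $f$ over a point
  $(u,w)$ gives
  \begin{equation}\label{eq:growth}
    h(u,w)^2<(1+\norm{u}^2)\,a(u,w)^2\qquad\text{for all }(u,w).
  \end{equation}
  So the affine function $a$ has no zero, and it is a nonzero constant. Then $h$
  grows at most linearly, so it is affine. It is bounded for $u=0$, so
  $h=b^\top u+b_0$. Taking $u=tb$ in~\eqref{eq:growth} and letting $t\to\infty$
  yields $\norm{b}\le|a|$.
\end{proof}

We pass from a nonconvex range to a disconnected quadric as
in~\cite[Thm.~3.1]{NCSrange}.

\begin{proposition}\label{prop:critical}
  If $F(\bR^n)$ is nonconvex, then a critical direction exists.
\end{proposition}
\begin{proof}
  Let $p\notin F(\bR^n)$ lie on a segment with endpoints in $F(\bR^n)$. Choose a
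  basis $e,e'$ of $\bR^2$ with $e$ parallel to this segment, and write
  $F(x)=p+f(x)e+g(x)e'$. Then $f$ and $g$ satisfy the hypothesis of
  Lemma~\ref{lem:sheets}. Write $\rho(e'+\lambda e)=\gamma d$ with $\gamma>0$
  and $\norm{d}=1$. In the coordinates of the lemma,
  \[
    F=\gamma\,(\norm{u}^2-s^2)\,d+(as+b^\top u)\,e+\text{constant}.
  \]
  Thus (N1) holds with $Q=\gamma\diag(-1,I,0)$, and (N2) holds because $F$ does
  not depend on $w$. Since $d$ is not parallel to $e$, the number
  $\kappa\doteq d_\perp^\top e$ is nonzero. Hence $\beta=\kappa\,(a,b,0)\ne0$
  and $\Delta=\kappa^2(\norm{b}^2-a^2)/\gamma\le0$, which gives (N3).
\end{proof}

\subsection{Step 2: Canonical Shapes}

\begin{theorem}[Classification, \cite{FO,XP}]\label{thm:class}
  The joint range $F(\bR^n)$ is nonconvex if and only if a critical direction
  exists. For every critical direction $d$,
  \[
    F(\bR^n)=D(\tilde S+c),\qquad
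    c\doteq\bigl(-\tfrac14\alpha^\top Q^\dagger\alpha,\
    -\tfrac12\beta^\top Q^\dagger\alpha\bigr),
  \]
  where exactly one of the following four cases occurs:
  \[
    \tilde S=
    \begin{cases}
      \{y:y_1=y_2^2/\Delta\},            & \Delta<0,\ m_+=0,\\
      \{y:y_1\ge y_2^2/\Delta\},         & \Delta<0,\ m_+\ge1,\\
      \bR^2\setminus\{(y_1,0):y_1\ne0\}, & \Delta=0,\ m_+=1,\\
      \bR^2\setminus\{(y_1,0):y_1<0\},   & \Delta=0,\ m_+\ge2.
    \end{cases}
  \]
\end{theorem}
\begin{proof}
  None of the four sets is convex. By Proposition~\ref{prop:critical}, it
  therefore suffices to compute the range for a critical $d$. By (N1) and (N2),
  \[
    D^\top F(x-\tfrac12Q^\dagger\alpha)=G(x)+c,\qquad
    G(x)\doteq(x^\top Qx,\ \beta^\top x),
  \]
  so we must show that $G(\bR^n)=\tilde S$. Put $z\doteq Q^\dagger\beta$. Then
  $Qz=\beta$ and $z^\top Qz=\beta^\top z=\Delta$.

  If $\Delta<0$, then $\bR^n=\bR z\oplus W$, where $W$ is the $Q$-orthogonal
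  complement of $z$, and
  \[
    G(sz+w)=(\Delta s^2+w^\top Qw,\ \Delta s),\qquad w\in W.
  \]
  Since $m_-=1$, Sylvester's law of inertia shows that the form $w^\top Qw$ on
  $W$ is positive semidefinite of rank $m_+$. Its set of values is $\{0\}$ if
  the rank is zero and $\bR_+$ otherwise. This gives the first two shapes.

  If $\Delta=0$, choose $z'$ with $\beta^\top z'=1$. After adding a multiple of
  $z$ to $z'$, we also have $z'^\top Qz'=0$. Then
  $\bR^n=\bR z\oplus\bR z'\oplus W$, where $W$ is the $Q$-orthogonal complement
  of $z$ and $z'$, and
  \[
    G(sz+tz'+w)=(2st+w^\top Qw,\ t),\qquad w\in W.
  \]
  The form $2st$ has one positive and one negative square, so $m_+\ge1$ and the
  form $w^\top Qw$ on $W$ is positive semidefinite of rank $m_+-1$. For $t\ne0$,
  the first coordinate takes every real value. For $t=0$, its set of values is
  $\{0\}$ if $m_+=1$ and $\bR_+$ otherwise. This gives the last two shapes.
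\end{proof}

The canonical coordinates of a point $y$ in Section~\ref{sec:cuts} are
$D^\top y-c$.

\begin{remark}[Comparison with the algorithmic statement]
  Theorem~\ref{thm:class} is equivalent to~\cite[Thm.~13]{XP}. No direction is
  critical if $\Theta_1,\Theta_2$ are both zero or are linearly independent.
  Otherwise (N1) determines $d$ up to sign and gives $\Theta_i=d_iQ$, so (N2)
  says that $\theta_1$ and $\theta_2$ are orthogonal to
  $\ker\Theta_1\cap\ker\Theta_2$. In the reduced coordinates of~\cite{XP}, the
  only possibly nonzero entries of $\beta$ are called $t_1$ and $t_2$, and
  $\Delta=t_1^2-t_2^2$. Hence the test ``$\Delta\le0$ and $t_2\ne0$'' used there
  is the same as ``$\Delta\le0$ and $\beta\ne0$''.
\end{remark}

\end{document}
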